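\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oa}{\overline\alpha}

\title{Tail Estimation Using Censored Data and Expert Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider randomly right-censored Pareto-type claims for which an expert supplies ultimate values of the open claims. These values are distorted by an unknown increasing function, so that only their order can be used. We show that the order alone improves the rate at which the tail index can be estimated. Let $\alpha$ and $\alpha_2$ be the tail indices of the claims and of the censoring variable, and let $\nu$ be the second-order exponent of the claims. For an exact ranking the minimax rate is $n^{-\nu/(\alpha+\nu+\max\{\nu,\alpha_2\})}$, against $n^{-\nu/(\alpha+\alpha_2+2\nu)}$ for the censored Hill estimator. It is attained by an estimator that uses no closed claim. For $\nu\le1$ the rate survives random relative errors of fixed size in the reserves. For errors in the total claim amount we find the minimax rate as a function of their quartiles. When the ranking is exact and $\alpha_2<\nu$, censoring asymptotically costs nothing: the Hill and Weissman estimators of the unobserved complete sample can be reproduced at the optimal threshold.
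\end{abstract}
\maketitle

\textbf{Keywords:} extreme value statistics, random censoring, expert information, boundary regression, minimax rate.

\section{Introduction}

It is often easier to order a set of objects than to measure them. In liability insurance, a claims handler may know well which of two open files will end up more expensive, and still be systematically wrong about the amounts.

The present paper is motivated by the study of Bladt, Albrecher and Beirlant \cite{bab}, who combine the censored Hill estimator with a tail index that an expert provides for the open claims. In their motor third-party liability (MTPL) portfolio, the expert's \emph{ultimates} have an extreme value index of $0.48$, whereas the combined analysis points to about $0.65$. This suggests that the ultimates are on the wrong scale. Such an error is inherited by the combined estimator, whose limit is a weighted average of the true index and the expert's one. We therefore ask: \emph{what is an expert worth who gets the order of the open claims right, or nearly right, but whose amounts mean nothing?}

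We first recall the benchmarks. Suppose that the claim size tail is $Cx^{-\alpha}(1+O(x^{-\nu}))$ and that the censoring variable has tail index $\alpha_2$. From $n$ complete observations, the best attainable rate for $\alpha$ is $n^{-\nu/(\alpha+2\nu)}$, see \cite{hw,drees}. The censored case goes back to \cite{bgdf,efg}, with later developments in, e.g., \cite{bww,br,ngm}. There the stochastic error is at best of order $k^{-1/2}$, where $k$ counts the large \emph{payments}. Balancing it against the bias gives the rate $n^{-\nu/(\alpha+\alpha_2+2\nu)}$, cf.\ \cite[Sec.~3]{gj}, where it is obtained up to a logarithm. The estimator recommended in \cite{bab} reduces the variance by a constant factor when the expert knows $\alpha$. Claim-specific expert information is treated in \cite{ab} in a parametric model, where it reduces variance but in general destroys consistency. See also \cite{bf} for expert versions of the Kaplan--Meier estimator. We are not aware of a result in this literature in which information on the individual open claims improves the rate without being trusted numerically.

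One might expect little from a ranking. The ranks of a sample say nothing about its distribution, and our expert does not even compare open claims with closed ones. However, every open claim exceeds its paid amount. We show that, as a consequence, a plot of log-ranks against log-payments has a sharp upper edge of slope $-\alpha$, which $k$ points determine with error of order $1/k$ rather than $1/\sqrt k$.

Our main result is the resulting minimax rate. If the expert ranks the claim sizes after multiplying them by random errors whose logarithms have quartiles in $[-\sigma,\sigma]$, then this rate is
\begin{equation}\label{rateintro}
\max\Big\{n^{-\frac{\nu}{\alpha+2\nu}},\;\; n^{-\frac{\nu}{\alpha+\alpha_2+\nu}},\;\;(\sigma/n)^{\frac{\nu}{\alpha+\alpha_2+2\nu}}\Big\},\qquad 0\le\sigma\le1,
\end{equation}
without logarithmic factors. If the errors affect only the outstanding part of each claim and $\nu\le1$, the third term disappears, even at a fixed noise level. For an exact ranking and $\alpha_2<\nu$ we recover the limit distribution of the uncensored Hill estimator, and not just its rate.

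Several tools come from other areas. The use of judgement ranks is the idea behind ranked set sampling \cite{mcintyre}. Fast rates and Poisson-type limits in regression with one-sided errors are known from \cite{smith,knight,hvk}, with a parametric transformation of the response in \cite{nst} and with small observation errors in \cite{hs}. The loss correction in Section \ref{sec:deconv} combines the principle of \cite{nakamura,wsz} with exponential deconvolution, cf.\ \cite{jongbloed}. Our lower bound starts from a two-point construction in the manner of \cite{hw}. What is new is that a censored sample with ranked open claims contains such a boundary model, and the consequences of this for tail estimation.

In Section \ref{sec:deriv} we describe the expert and derive a first estimator from the exact Pareto case. Section \ref{sec:deconv} adapts it to errors that blur the edge. The theorems are stated in Section \ref{sec:evt} and evaluated for standard distributions in Section \ref{sec:ex}. Section \ref{sec:concl} concludes, and the proofs are in the appendices.

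\section{Derivation and properties}\label{sec:deriv}

Let $(X_i,L_i,\varepsilon_i)$, $i=1,\dots,n$, be i.i.d.\ with independent positive components. The claim size $X_i$ and the censoring variable $L_i$ have continuous distribution functions $F$ and $G$, with tails $\oF$ and $\oG$. We observe the payment $Z_i=\min\{X_i,L_i\}$ and the indicator $\delta_i=1\{X_i\le L_i\}$. For each open claim ($\delta_i=0$), and only for these, we also observe an ultimate
\[
U_i=g(V_i),
\]
where $g$ is an unknown continuous and strictly increasing function. For the expert's underlying assessment $V_i$ we consider two models:
\begin{align}
V_i&=Z_i+\varepsilon_i(X_i-Z_i)&&\text{(error in the reserve)},\tag{R}\label{R}\\
V_i&=\varepsilon_iX_i&&\text{(error in the total)}.\tag{T}\label{T}
\end{align}
The law of $\varepsilon_i$ is unknown. For $\varepsilon_i\equiv1$ the models coincide, and we speak of an \emph{exact ranking}.

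Fix a level $v\ge1$ with $G(v)>0$, and call the open claims with $Z_j\le v$ the \emph{reference claims}. Put
\[
N(y)=\#\{j:\delta_j=0,\ Z_j\le v,\ V_j>y\},\qquad R_i=1+N(V_i).
\]
The rank $R_i$ of an open claim is observable, because $V_j>V_i$ exactly when $U_j>U_i$. Write $\Lambda=-\log\oF$. Given $\delta_i=0$ and $Z_i$, the variable
\begin{equation}\label{Ei}
E_i=\Lambda(X_i)-\Lambda(Z_i)
\end{equation}
is standard exponential.

To motivate the estimator, take $\oF(x)=x^{-\alpha}$, $x\ge1$, and an exact ranking. Then $\E N(y)=nG(v)y^{-\alpha}$ for $y\ge v$. The exponent is that of the uncensored claims, since a fixed fraction of all large claims are reference claims. Replacing $N$ by its mean gives
\begin{equation}\label{edge}
\log R_i\approx\log(nG(v))-\alpha\log Z_i-E_i .
\end{equation}
Thus the points $(\log Z_i,\log R_i)$ lie below a line of slope $-\alpha$, and their density jumps at this line.

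We estimate the slope by laying a ruler on top of the points. Let $u>v$ be a high threshold and $t_i=\log(Z_i/u)$. Fix compact intervals $J_1,J_2\subset[0,\infty)$ of positive length with $\max J_1<\min J_2$, and set
\[
I_j=\{i:\delta_i=0,\ t_i\in J_j\},\qquad W_j(a)=\max_{i\in I_j}\,(\log R_i+at_i).
\]
The function $W_2-W_1$ is continuous and piecewise linear, with slopes at least $\min J_2-\max J_1>0$. We define the \emph{boundary estimator} $\hat\alpha^B$ as the unique solution of
\begin{equation}\label{alphaB}
W_1(a)=W_2(a).
\end{equation}
Here and below, an estimator is set to $1$ when there are too few observations to define it. The construction also makes sense under \eqref{R}, where $V_i\ge Z_i$, with near equality for claims that are almost settled.

\section{Ranking errors seen as a deconvolution problem}\label{sec:deconv}

Under \eqref{T} the edge is blurred, since $E_i$ in \eqref{edge} is replaced by $E_i+\alpha\log\varepsilon_i$. The first summand has a known law and can be removed. Let
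\[
\psi(y)=\begin{cases}(3y-y^3)/2,&|y|\le1,\\ \operatorname{sign}(y),&|y|>1,\end{cases}
\qquad \phi_s(y)=\int_0^y\psi(x/s)\dd x,\qquad \rho_s=\phi_s-\phi_s'.
\]
So $\phi_s$ is a convex version of the absolute value, smoothed at scale $s>0$. Integration by parts gives
\begin{equation}\label{deconv}
\E\,\rho_s(y+E_i)=\phi_s(y),\qquad y\in\mathbb R .
\end{equation}
We define the \emph{deconvolution estimator} $\hat\alpha^D$ as the component $a$ of a minimizer of
\begin{equation}\label{alphaD}
(a_0,a)\mapsto\sum_{i\in I}\rho_s(-\log R_i-a_0-at_i),\qquad I=\{i:\delta_i=0,\ 0<t_i\le1\}.
\end{equation}
A minimizer exists as soon as two of the $t_i$ differ. By \eqref{deconv}, the criterion behaves on average like a smoothed median regression whose only errors are those of the expert.

\begin{remark}
Both estimators are unchanged if $g$ is replaced by another strictly increasing function. Neither uses a closed claim.
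\end{remark}

\section{Extreme Value Theory}\label{sec:evt}

We now turn to Pareto-type tails. The censoring distribution is fixed, with
\begin{equation}\label{G}
\oG(z)=C_2z^{-\alpha_2}\big(1+O(z^{-\nu_2})\big),\qquad z\to\infty,
\end{equation}
for some $C_2,\alpha_2,\nu_2>0$. Fix $0<\underline\alpha<\oa$, $\nu>0$, $A>0$ and $B\ge e^{\oa+\nu}$. Let $\mathcal H$ be the class of continuous $F$ on $(0,\infty)$ for which there are $\alpha\in[\underline\alpha,\oa]$ and $C\in[e^{-A},e^A]$ with
\begin{equation}\label{hall}
\big|\log\big(x^\alpha\oF(x)/C\big)\big|\le Ax^{-\nu},\qquad x\ge1 .
\end{equation}
This is a uniform version of the Hall class \cite{hall}. We consider two families of models. In both, $F\in\mathcal H$, $g$ is arbitrary, and $\E\varepsilon^{\oa+\nu}\le B$.

\begin{itemize}
\item The family $\mathcal R$ consists of the models \eqref{R} with $\E\varepsilon^{-1}\le B$. If $\nu>1$, we only include the exact ranking.
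\item For $0\le\sigma\le1$, the family $\mathcal T_\sigma$ consists of the models \eqref{T} with
\[
\Prob(\log\varepsilon<-\sigma)\le\tfrac14,\qquad \Prob(\log\varepsilon>\sigma)\le\tfrac14 .
\]
The value $\sigma=\sigma_n$ may depend on $n$.
\end{itemize}
Since \eqref{hall} remains true when $\nu$ is decreased, noisy reserves with $\nu>1$ are covered by taking $\nu=1$.

For a threshold $u=u_n$, write $\alpha_c=\alpha+\alpha_2$ and
\[
m=n\oF(u),\qquad k=n\Prob(\delta=0,\ Z>u),\qquad b=u^{-\nu}+m^{-1/2}.
\]
Here $b$ is the order of the error of the Hill estimator \cite{hill} on the complete sample. Integration by parts in $\int_z^\infty\oF\dd G$ shows that, uniformly over $\mathcal H$,
\begin{equation}\label{open}
\Prob(\delta=0,\ Z>z)\sim\frac{\alpha_2}{\alpha_c}\,CC_2\,z^{-\alpha_c},\qquad z\to\infty .
\end{equation}
In particular $k\asymp m\oG(u)$ is much smaller than $m$. We say that $Y_n=O_P(a_n)$ \emph{uniformly} over a family if $\lim_{M\to\infty}\limsup_n\sup\Prob(|Y_n|>Ma_n)=0$, where the supremum is over that family.

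\begin{theorem}\label{thm:upper}
Let $u\to\infty$ and $nu^{-\oa-\alpha_2}\to\infty$.
\begin{enumerate}
\item[(i)] Uniformly over $\mathcal R$,
\[
\hat\alpha^B-\alpha=O_P(1/k+b).
\]
\item[(ii)] Fix a model in $\mathcal R$ and suppose that $kb\to0$. Then for every $x\in\mathbb R$,
\[
\Prob\big(k(\hat\alpha^B-\alpha)\le x\big)\to\Prob\big(M_1(x)\le M_2(x)\big),
\]
where $M_1(x)$ and $M_2(x)$ are independent, with
\[
\Prob(M_j(x)\le y)=\exp\Big\{-\E[\varepsilon^{-1}]\int_{J_j}(xt-y)_+\,\alpha_ce^{-\alpha_ct}\dd t\Big\}.
\]
\item[(iii)] Let $s=s_n>0$ satisfy $8\oa\sigma\le s\le9\oa$. Uniformly over $\mathcal T_\sigma$,
\[
\hat\alpha^D-\alpha=O_P\big(\sqrt{s/k}+1/k+b\big).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:upper}. For a single $F$ one may take $\oa=\alpha$. The next theorem, proved in Appendix \ref{app:minimax}, shows that these bounds lead to the best possible rates. Put
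\[
r_n(\sigma)=\max\Big\{n^{-\frac{\nu}{\oa+2\nu}},\;\; n^{-\frac{\nu}{\oa+\alpha_2+\nu}},\;\;(\sigma/n)^{\frac{\nu}{\oa+\alpha_2+2\nu}}\Big\}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $(\mathcal P,r_n)$ be either $(\mathcal R,r_n(0))$, or $(\mathcal T_{\sigma},r_n(\sigma))$ for an arbitrary sequence $\sigma=\sigma_n\in[0,1]$.
\begin{enumerate}
\item[(i)] Take $u=r_n^{-1/\nu}$. Let $\hat\alpha=\hat\alpha^B$ in the first case, and $\hat\alpha=\hat\alpha^D$ with $s=\oa(8\sigma+1/n)$ in the second. Then $\hat\alpha-\alpha=O_P(r_n)$ uniformly over $\mathcal P$.
\item[(ii)] There is $c_1>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{\mathcal P}\ \Prob\big(|\tilde\alpha-\alpha|\ge c_1r_n\big)\ge\tfrac14 .
\]
The infimum is over all estimators based on the payments, indicators and ultimates. They may also use $G$ and the law of $\varepsilon$.
\end{enumerate}
\end{theorem}

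\begin{remark}
The third term of $r_n(\sigma)$ is the rate of the censored Hill estimator for $n/\sigma$ claims. Up to constants, an expert of precision $\sigma$ is thus worth a portfolio $1/\sigma$ times as large, until one of the other two terms takes over. The case $\sigma=0$ still allows a quarter of the claims to be grossly overestimated and another quarter to be grossly underestimated. For fixed $\sigma>0$, on the other hand, the worst-case exponent does not improve. The case $\sigma=1$ of (ii) also shows that no estimator which ignores the expert can beat the rate $n^{-\nu/(\oa+\alpha_2+2\nu)}$, and $r_n(0)$ is always smaller than this by a power of $n$.
\end{remark}

\begin{remark}
An expert will know least about claims on which little has been paid. For the reference claims, the proof of Theorem \ref{thm:upper} only uses $\E\varepsilon^{\oa+\nu}\le B$ and a positive lower bound on $\E\varepsilon^\alpha$. The theorem therefore remains valid if their errors follow a different, more dispersed law with these two properties.
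\end{remark}

\subsection*{Reconstruction of the complete sample}
For $\alpha_2\le\nu$, the rate $r_n(0)$ is that of complete data. If $\alpha_2<\nu$ and the ranking is exact, no constant factor is lost either. Define
\[
N^*(z)=\#\{j:L_j\le u,\ X_j>z\},\qquad z\ge u .
\]
For an open claim $i$ with $Z_i>u$, the value $N^*(X_i)$ is observed: it is the number of open claims with payment at most $u$ that are ranked above $i$. With $h_n=1/\log n$, $w=u\log n$ and $\max\emptyset=0$, put
\[
\hat N(z)=\max\big\{N^*(X_i)(Z_i/z)^{\hat\alpha^B}:\ \delta_i=0,\ z<Z_i\le(1+h_n)z\big\},
\]
and estimate $\xi=1/\alpha$ by
\[
\hat\xi=\frac{1}{\hat N(u)-\hat N(w)}\int_u^w\hat N(z)\frac{\dd z}{z}.
\]
We compare it with the Hill estimator that one would compute after all claims are settled,
\[
H=\frac1{N_X}\sum_{i=1}^n\log_+(X_i/u),\qquad N_X=\#\{i:X_i>u\}.
\]

\begin{theorem}\label{thm:oracle}
Let the ranking be exact, and let $F$ be continuous with $\oF(x)=Cx^{-\alpha}(1+Dx^{-\nu}+o(x^{-\nu}))$. Suppose that
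\begin{equation}\label{cond}
\sqrt m\,u^{-\nu}\to\lambda\in[0,\infty)\qquad\text{and}\qquad m\,\oG(u)^2\ge n^{\gamma}
\end{equation}
for some $\gamma>0$ and all large $n$. Then
\[
\hat\xi=H+o_P(m^{-1/2}),\qquad \hat N_X:=\hat N(u)+\#\{i:Z_i>u\}=N_X+o_P(\sqrt m),
\]
and
\[
\sqrt m\,(\hat\xi-\xi)\stackrel d\to\mathcal N\Big(-\frac{\lambda D\nu}{\alpha(\alpha+\nu)},\ \xi^2\Big).
\]
If $\alpha_2<\nu$, then \eqref{cond} holds for every $u\sim\mathrm{const}\cdot n^{1/(\alpha+2\nu)}$, which for $D\neq0$ includes the optimal threshold of $H$.
\end{theorem}

The proof is given in Appendix \ref{app:oracle}. The boundary $\alpha_2=\nu$ is sharp in the minimax sense: by Theorem \ref{thm:minimax}, for $\alpha_2>\nu$ not even the complete-data rate can be attained uniformly.

\subsection*{Quantile estimation}
The equivalence carries over to the estimator of Weissman \cite{weissman} for the quantile with exceedance probability $q=q_n$.

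\begin{corollary}
Let $\hat Q=u(\hat N_X/(nq))^{\hat\xi}$, and let $Q_X=u(N_X/(nq))^{H}$ be its complete-data version. Under the conditions of Theorem \ref{thm:oracle},
\[
\log(\hat Q/Q_X)=o_P\Big(m^{-1/2}\big(1+|\log(m/(nq))|\big)\Big).
\]
\end{corollary}
\begin{proof}
The left side equals $(\hat\xi-H)\log(N_X/(nq))+\hat\xi\log(\hat N_X/N_X)$, and $N_X/m\to1$ in probability.
\end{proof}

\section{Examples and MTPL Insurance}\label{sec:ex}

Let $p=\alpha/\alpha_c$ be the limiting proportion of closed claims among the large payments. The condition $\alpha_2<\nu$ reads
\[
p>\frac{\alpha}{\alpha+\nu}.
\]
For the Fr\'echet distribution $\nu=\alpha$. An exact ranking then removes the effect of censoring as soon as more than half of the large payments belong to closed claims. For the Burr tail $(1+x^\tau)^{-2}$ we have $\nu=\alpha/2$, and the requirement is $p>2/3$.

Table \ref{tab} lists the exponents for both distributions. For $\alpha\le1$, the column for the ranking also applies to noisy reserves. The values $p=0.4$ and $p=0.7$ are roughly the overall proportions of closed claims in the MTPL portfolio of \cite{bab} and in its oldest accident years.

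\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $p$ & no expert & exact ranking & complete data\\
\hline
Fr\'echet & $0.7$ & $7/24$ & $1/3$ & $1/3$\\
 & $0.5$ & $1/4$ & $1/3$ & $1/3$\\
 & $0.4$ & $2/9$ & $2/7$ & $1/3$\\
\hline
Burr & $0.7$ & $7/34$ & $1/4$ & $1/4$\\
 & $0.5$ & $1/6$ & $1/5$ & $1/4$\\
 & $0.4$ & $1/7$ & $1/6$ & $1/4$\\
\hline
\end{tabular}
\medskip
\caption{Exponent $a$ in the optimal rate $n^{-a}$ over the corresponding class $\mathcal H$, with $\oa=\alpha$.}\label{tab}
\end{table}

For comparison, suppose that the ultimates are proportional to $X_i^\theta$ with $\theta>0$, $\theta\ne1$. Their extreme value index is $\theta\xi$. With this input, the combination estimator of \cite{bab} converges to $p\xi+(1-p)\theta\xi$ and is inconsistent. The estimators above do not depend on $\theta$.

\section{Conclusion}\label{sec:concl}

Ultimates that have the wrong tail index can still be more informative about the true one than all closed claims together. We have determined the minimax rate that their order permits, and shown that under moderate censoring an exact ranking is asymptotically as good for the Hill and Weissman estimators as waiting for settlement.

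The results rest on independent censoring and on one of the models \eqref{R} and \eqref{T}. They do not cover an expert who merely scales up the paid amounts. They are also asymptotic, and we have not studied finite-sample performance. The optimal choices of $u$ and $s$ use the parameters of the class, so their data-driven selection remains open, as does the sharp constant when $\alpha_2\ge\nu$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Throughout, $n$ is large, and $c$ denotes positive constants that may change from line to line. They depend only on $\underline\alpha,\oa,\nu,A,B,G,v,J_1,J_2$. Unless a model is fixed, all bounds are uniform. By \eqref{open}, given $\delta=0$ and $Z>u$, the distribution function of $t=\log(Z/u)$ converges uniformly to that of the exponential law with rate $\alpha_c$.

\begin{lemma}\label{lem:ranks}
Let $\kappa=CG(v)\E\varepsilon^\alpha$. For fixed $T>1$, uniformly over $\mathcal R$ and $\mathcal T_\sigma$,
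\[
\Delta_T:=\sup_{u/T\le y\le uT}\big|\log(1+N(y))-\log(n\kappa y^{-\alpha})\big|=O_P(b).
\]
\end{lemma}

\begin{proof}
We have $\E\varepsilon^{\alpha+\nu}\le1+B$. Moreover $1/c\le\kappa\le c$, since $\E\varepsilon^\alpha\ge B^{-\alpha}$ in $\mathcal R$ by Jensen's inequality, and $\E\varepsilon^\alpha\ge\frac34e^{-\alpha}$ in $\mathcal T_\sigma$. From \eqref{hall}, and trivially for $x<1$,
\begin{equation}\label{allx}
|\oF(x)-Cx^{-\alpha}|\le cx^{-\alpha-\nu},\qquad x>0 .
\end{equation}
We claim that $K(y)=\E N(y)/n$ satisfies
\begin{equation}\label{K}
|K(y)-\kappa y^{-\alpha}|\le cy^{-\alpha-\nu},\qquad y\ge2v .
\end{equation}
Under \eqref{T}, a closed claim with $L\le v$ has $X\le v$. Hence
\[
0\le G(v)\,\E\oF(y/\varepsilon)-K(y)\le\Prob(\varepsilon v>y)\le cy^{-\alpha-\nu},
\]
and \eqref{K} follows from \eqref{allx}. Under \eqref{R},
\[
K(y)=\E\Big[1\{L\le v\}\,\oF\Big(\frac y\varepsilon(1+\beta)\Big)\Big],\qquad \beta=\frac{L(\varepsilon-1)}y,
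\]
where $\beta\ge-1/2$ on $\{L\le v\}$. If $\nu\le1$, then $|(1+\beta)^{-\alpha}-1|\le c|\beta|^\nu$. If $\nu>1$, then $\beta=0$. So \eqref{K} again follows from \eqref{allx}.

The process $N(y)/(nK(y))$ is a martingale in $y$, with mean $1$ and variance at most $1/(nK(y))$. By Doob's inequality it is $1+O_P(m^{-1/2})$ uniformly on $[u/T,uT]$. Together with \eqref{K}, this proves the lemma.
\end{proof}

Below we write $\mu=\log(n\kappa u^{-\alpha})$ and $\chi_i=\alpha\log(V_i/Z_i)$. By the definition of $\Delta_T$,
\begin{equation}\label{lin}
|\log R_i-\mu+\alpha t_i+\chi_i|\le\Delta_T\qquad\text{if }u/T\le V_i\le uT .
\end{equation}

\begin{proof}[Proof of (i) and (ii)]
Take $\log T=1+\max J_2$. Under \eqref{R} we have $\chi_i\ge0$. If $i\in I_j$ and $\chi_i\le\alpha$, then \eqref{lin} applies. If $\chi_i>\alpha$, then $R_i\le1+N(eZ_i)$, so that $\log R_i\le\mu-\alpha t_i-\alpha+\Delta_T$. Consequently,
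\begin{equation}\label{W}
\Big|W_j(\alpha+x)-\mu-\max_{i\in I_j}(xt_i-\chi_i)\Big|\le\Delta_T
\end{equation}
whenever the maximum is at least $|x|\log T-\alpha$. By \eqref{hall}, uniformly in $z\ge u$ and $y\ge0$,
\begin{equation}\label{chi}
\Prob(\chi\le y\mid\delta=0,Z=z)=1-\E\Big(1+\frac{e^{y/\alpha}-1}{\varepsilon}\Big)^{-\alpha}+O(u^{-\nu}).
\end{equation}

Since $\Prob(\varepsilon\le c)\ge1/2$, the probability in \eqref{chi} is at least $y/c-cu^{-\nu}$ for $y\le1$. As $\E|I_j|\ge k/c$, we obtain $\min_{I_j}\chi_i=O_P(1/k+u^{-\nu})$. Then \eqref{W} with $x=0$ gives $W_2(\alpha)-W_1(\alpha)=O_P(1/k+b)$. The slopes of $W_2-W_1$ are bounded below, and (i) follows.

Now fix the model and let $kb\to0$. By dominated convergence in \eqref{chi},
\[
k\,\Prob(k\chi<y\mid\delta=0,Z=z)\to y_+\E[\varepsilon^{-1}],
\]
uniformly in $z\ge u$ and locally uniformly in $y$. Hence, for $y_1,y_2\in\mathbb R$,
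\[
n\Prob(\delta=0,\ t\in J_j,\ xt-k\chi>y_j)\to\E[\varepsilon^{-1}]\int_{J_j}(xt-y_j)_+\,\alpha_ce^{-\alpha_ct}\dd t .
\]
The events for $j=1,2$ are disjoint, so the two maxima $\max_{I_j}(xt_i-k\chi_i)$ converge jointly in distribution to $(M_1(x),M_2(x))$. Apply \eqref{W} at $x/k$ and use $k\Delta_T=o_P(1)$. This gives
\[
k\,(W_2-W_1)(\alpha+x/k)\stackrel d\to M_2(x)-M_1(x),
\]
and the limit has a continuous law. The left side is nonnegative exactly when $\hat\alpha^B\le\alpha+x/k$, which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
\emph{Step 1: the ideal criterion.} Let $\zeta=\alpha\log\varepsilon$. Each of the events $\{\zeta>s/8\}$ and $\{\zeta<-s/8\}$ has probability at most $1/4$. The convex function $\Phi(x)=\E[\phi_s(\zeta-x)-\phi_s(\zeta)]$ has derivative $\E\psi((x-\zeta)/s)$. Therefore
\[
\pm\Phi'(\pm s/2)\ge\tfrac34\psi(\tfrac38)-\tfrac14>0,\qquad \Phi''(x)\ge\frac{\psi'(7/8)}{2s}\quad\text{for }|x|\le\tfrac34s .
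\]
So $\Phi$ has a minimizer $x_0\in(-s/2,s/2)$, and by convexity
\[
\Phi(x_0+x)-\Phi(x_0)\ge\frac{x^2}{c(s+|x|)},\qquad x\in\mathbb R .
\]
For $i\in I$ put
\[
Y_i=-\log R_i+\mu-\alpha t_i-x_0,\qquad Y_i^0=\zeta_i+E_i-x_0 .
\]
By \eqref{Ei}, the variable $Y_i^0$ is independent of $t_i$ and has a density bounded by $1$. For $\theta\in\mathbb R^2$ let $|\theta|=|\theta_1|+|\theta_2|$ and
\[
f_\theta(t,y)=\rho_s(y-\theta_1-\theta_2t)-\rho_s(y),\qquad P_If_\theta=\frac1{|I|}\sum_{i\in I}f_\theta(t_i,Y_i).
\]
Then $\hat\alpha^D-\alpha=\hat\theta_2$ for a minimizer $\hat\theta$ of $P_If_\theta$, and $P_If_{\hat\theta}\le P_If_0=0$. Given $i\in I$, the variance of $t_i$ is bounded below. Thus \eqref{deconv} yields a constant $c_0>0$ with
\begin{equation}\label{ideal}
\E f_\theta(t,Y^0)=\E\,\Phi(x_0+\theta_1+\theta_2t)-\Phi(x_0)\ge\frac{2c_0|\theta|^2}{s+|\theta|}.
\end{equation}
Fix $d_1$ such that $c_0d_1^2/(9\oa+d_1)\ge10$.

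\emph{Step 2: passing to the observed ranks.} Take $T$ so large that $|\chi_i-x_0|\le d_1+s+2$ implies $V_i\in[u/T,uT]$ for $i\in I$. By Lemma \ref{lem:ranks}, for large fixed $M$ the event
\[
\Delta_T+2Au^{-\nu}\le Mb,\qquad |I|\ge k/c
\]
has probability close to one. On this event we condition on the reference claims and on the set $I$. The pairs $(t_i,Y_i)$, $i\in I$, are then i.i.d., with a law that we denote by $P$.

For given $t_i$, the variable $Y_i$ is a nondecreasing function of $\chi_i$. Also, $|\chi_i-x_0-Y_i^0|\le2Au^{-\nu}$ by \eqref{hall}. Since $Mb\le1$ for large $n$, \eqref{lin} shows that
\begin{equation}\label{sandwich}
\{Y^0\le y-Mb\}\subset\{Y\le y\}\subset\{Y^0\le y+Mb\},\qquad|y|\le d_1+s .
\end{equation}
On this range, the conditional distribution functions of $Y$ and $Y^0$ given $t$ therefore differ by at most $Mb$. For $|\theta|\le d_1$, the derivative of $f_\theta(t,\cdot)$ vanishes outside this range, and its total variation is at most
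\[
2|\theta|+\min\{4,c|\theta|/s\}\le \frac{c|\theta|}{s+|\theta|}.
\]
Integration by parts gives $|Pf_\theta-\E f_\theta(t,Y^0)|\le cMb|\theta|/(s+|\theta|)$. With \eqref{ideal},
\begin{equation}\label{growth}
Pf_\theta\ge\frac{c_0|\theta|^2}{s+|\theta|},\qquad cMb\le|\theta|\le d_1 .
\end{equation}

\emph{Step 3: the fluctuations.} For $Mb\le d\le d_1$, the class $\{f_\theta:|\theta|\le d\}$ has the envelope
\[
d+\frac{cd}{s+d}\,1\{|y|<s+d\}.
\]
By \eqref{sandwich}, its $L^2(P)$-norm is at most $cd/\sqrt{s+d}$. Each subgraph of $f_\theta$ is a Boolean combination of a bounded number of polynomial inequalities of degree at most four. The class is therefore VC-subgraph, with an index not depending on $s$, see \cite[Sec.~2.6]{vw}, and it is continuous in $\theta$. For such a class, the expected supremum of $|P_If-Pf|$ is at most $|I|^{-1/2}$ times the $L^2(P)$-norm of the envelope, times a constant depending only on the index \cite[Theorems 2.6.7 and 2.14.1]{vw}.

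By Markov's inequality and \eqref{growth}, for $cMb\le d\le d_1$ the probability that $P_If_\theta<Pf_\theta/2$ for some $d/2\le|\theta|\le d$ is at most
\[
\frac cd\sqrt{\frac{s+d}k}\le\frac{c\sqrt{s/k}}d+\frac c{\sqrt{kd}} .
\]
Let $d_0=M'(\sqrt{s/k}+1/k+b)$, with $M'$ large compared with $M$, and sum over $d=2^{-j}d_1\ge d_0$. Outside an event of probability $c/\sqrt{M'}$, we obtain $P_If_\theta\ge Pf_\theta/2>0$ for all $d_0\le|\theta|\le d_1$. In particular $P_If_\theta\ge5$ for $|\theta|=d_1$.

\emph{Step 4: large $\theta$.} Replacing $\rho_s$ by $\phi_s$ changes $P_If_\theta$ by at most $2$, and produces a convex function of $\theta$ that vanishes at $0$. This function is at least $3$ for $|\theta|=d_1$, hence also for $|\theta|\ge d_1$. Thus $P_If_\theta\ge1$ there. We conclude that $|\hat\theta|<d_0$, which proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

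\begin{proof}[Proof of (i)]
We have $u^{-\nu}=r_n$, $m\ge nr_n^{\oa/\nu}/c$ and $k\ge nr_n^{(\oa+\alpha_2)/\nu}/c$. The three terms in the definition of $r_n$ give, in turn, $m^{-1/2}\le cr_n$, $1/k\le cr_n$ and $\sqrt{\sigma/k}\le cr_n$. Also $\sqrt{1/(nk)}\le1/k$. The claim follows from Theorem \ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of (ii)]
We construct two models whose tail indices differ by $h=2c_1r_n$, where $c_1\le1/2$ is chosen at the end. For $\sigma=0$ both have an exact ranking, so the construction also covers $\mathcal R$. All amounts are taken on the logarithmic scale.

\emph{Step 1: the two claim distributions.} Let $\alpha=\oa-h$, and define $x_*$ by $e^{\nu x_*}=A\nu/h$. Then $x_*\to\infty$ and $hx_*\to0$. Let $\log X$ have density $f_0$ or $f_1$ on $[0,\infty)$, with cumulative hazards
\[
\alpha x\qquad\text{and}\qquad\alpha x+h(x-x_*)_+ .
\]
The first law is exact Pareto. The second has index $\oa$ and $C=e^{hx_*}$. It satisfies \eqref{hall}, because
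\[
h(x_*-x)_+\le\frac h\nu\,e^{\nu(x_*-x)}=Ae^{-\nu x}.
\]
The densities agree below $x_*$. Above it, $f_1\le2f_0$ and $|\log(f_1/f_0)|\le ch(1+x-x_*)$. Hence
\begin{equation}\label{f01}
(\sqrt{f_1}-\sqrt{f_0})^2(x)\le ch^2(1+x-x_*)^2e^{-\alpha x}\,1\{x>x_*\}.
\end{equation}
In both models, let $\eta=\log\varepsilon$ have the triangular density $\sigma^{-2}(\sigma-|y|)_+$, with $\eta=0$ if $\sigma=0$. This law is admissible since $B\ge e^{\oa+\nu}$.

Let $\mathsf H^2=\int(\sqrt{\mathrm dQ_0}-\sqrt{\mathrm dQ_1})^2$, where $Q_j$ is the law of the data of one claim. If $g$ is the identity in both models, the data are the same function of $(X,L,\varepsilon)$, and \eqref{f01} gives
\begin{equation}\label{H1}
\mathsf H^2\le ch^2e^{-\alpha x_*}\le ch^{2+\oa/\nu}.
\end{equation}

\emph{Step 2: a distortion that hides the difference.} Let $S_j$ be the survival function of $\log X+\eta$ in model $j$. We have $S_0=S_1$ up to $x_*-\sigma$. For $y\ge x_*-\sigma$, the function $S_0(y)$ is proportional to $e^{-\alpha y}$, and
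\[
e^{-h(y+1-x_*)}S_0(y)\le S_1(y)\le S_0(y).
\]
Define $\tau(y)=y$ for $y\le x_*-\sigma$, and by $S_1(\tau(y))=S_0(y)$ otherwise. Then $\tau$ is an increasing homeomorphism of $\mathbb R$, and
\begin{equation}\label{tau}
0\le y-\tau(y)\le\frac h\alpha\,(y+1-x_*),\qquad y\ge x_*-\sigma .
\end{equation}
Now let the expert report $\log X+\eta$ in model $0$, and $\tau^{-1}(\log X+\eta)$ in model $1$. Before restriction to the open claims, the report has the same density $p_0(y)\le ce^{-\alpha y}$ in both models.

An open claim with $\log L=l$ and report $y$ has density $p_0(y)\pi_j(l,y)$ with respect to the product of the law of $\log L$ and Lebesgue measure. Here $\pi_j(l,y)$ is the conditional probability in model $j$ that $\log X>l$, given the report $y$. If $y\le x_*-\sigma$, then $\pi_0=\pi_1$. If $y>x_*-\sigma$ and $l\le x_*-2$, then $\pi_0=\pi_1=1$. It remains to consider $y>x_*-\sigma$ and $l>x_*-2$.

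\emph{Step 3: the Hellinger distance.} Let $\Pi(y)=\E[e^{\alpha\eta}1\{\eta<y\}]/\E e^{\alpha\eta}$. The function $\log(f_1/f_0)$ oscillates by at most $ch$ on intervals of length $2$. Bayes' formula therefore gives
\[
\pi_0=\Pi(y-l),\qquad\pi_1=e^{O(h)}\,\Pi(\tau(y)-l),
\]
so that
\begin{equation}\label{pi}
(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le ch^21\{y>l-1\}+2\Big(\sqrt{\Pi(y-l)}-\sqrt{\Pi(\tau(y)-l)}\Big)^2 .
\end{equation}
The last term vanishes unless $y>l-\sigma$ and $\tau(y)\le l+\sigma$. In that case \eqref{tau} and $h\le\alpha/2$ give $y+1-x_*\le2(l+2-x_*)$, and hence
\[
y-\tau(y)\le d:=\frac{2h}\alpha\,(l+2-x_*).
\]
So $y$ lies in $(l-\sigma,l+\sigma+d]$.

For $\sigma>0$ and $|y|<\sigma$ we have $\Pi(y)\ge(y+\sigma)^2/(c\sigma^2)$ and $\Pi'(y)\le c(y+\sigma)/\sigma^2$. Thus $\sqrt\Pi$ is Lipschitz with constant $c/\sigma$. The last term of \eqref{pi} is therefore at most $c\min\{1,d^2/\sigma^2\}$, where the minimum is read as $1$ for $\sigma=0$. It follows that
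\[
\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2p_0\dd y\le ce^{-\alpha l}\Big(h^2+\frac{d^2}{\sigma+d}\Big)\le ce^{-\alpha l}(l+3-x_*)^2\frac{h^2}{\sigma+h}.
\]
We integrate over $l>x_*-2$, splitting the range into unit intervals and using \eqref{G}. The closed claims contribute $\int\oG(e^x)(\sqrt{f_1}-\sqrt{f_0})^2\dd x$, which we bound by \eqref{f01}. Altogether,
\begin{equation}\label{H2}
\mathsf H^2\le ce^{-(\alpha+\alpha_2)x_*}\frac{h^2}{\sigma+h}\le c\,\frac{h^{2+(\oa+\alpha_2)/\nu}}{\sigma+h}.
\end{equation}

\emph{Step 4: conclusion.} If the maximum defining $r_n$ is attained by its first term, use the pair in \eqref{H1}. Otherwise use the pair in \eqref{H2}. In each case $n\mathsf H^2\le cc_1$, which is at most $1/4$ for small $c_1$. The total variation distance between $Q_0^{\otimes n}$ and $Q_1^{\otimes n}$ is then at most $\sqrt n\,\mathsf H\le1/2$. Hence every estimator has an error of at least $h/2=c_1r_n$, with probability at least $1/4$, in one of the two models.
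\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
We have $F\in\mathcal H$ with $\oa=\alpha$ and a suitable $A$. Write $h=h_n$. By \eqref{cond}, the quantities $m$, $u$ and $k/\sqrt m$ grow at least like positive powers of $n$. Theorem \ref{thm:upper}(i) gives $\hat\alpha^B-\alpha=O_P(m^{-1/2})$. Define $\tilde N$ like $\hat N$, with $\alpha$ in place of $\hat\alpha^B$. Since $h\to0$,
\begin{equation}\label{pilot}
\hat N(z)=\tilde N(z)\big(1+o_P(m^{-1/2})\big)\qquad\text{uniformly in }z .
\end{equation}
The expansion of $\oF$ shows that
\[
\omega:=\sup_{u\le z\le y\le(1+h)^2z}|\Lambda(y)-\Lambda(z)-\alpha\log(y/z)|=o(u^{-\nu})=o(m^{-1/2}).
\]

\emph{Step 1: reconstruction of the counts.} Fix $z\in[u,w]$, and let $m_z=n\oF(z)$ and
\[
\Gamma(z)=\sup_{z\le y\le(1+h)^2z}\big|N^*(y)(y/z)^\alpha-N^*(z)\big| .
\]
The process $N^*(y)\oF(z)/\oF(y)-N^*(z)$, $y\ge z$, is a martingale. On this range its second moment is at most $m_z(\oF(z)/\oF(y)-1)\le cm_zh$. By Doob's inequality,
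\[
\E\Gamma(z)\le c\sqrt{m_zh}+c\,\omega m_z .
\]
For open claims $N^*(X_i)\le N^*(Z_i)$, so that $\tilde N(z)\le N^*(z)+\Gamma(z)$.

For the reverse bound, call a claim \emph{good} if it is open, $z<Z_i\le(1+h)z$, and $E_i\le h/\sqrt m$. By \eqref{G} and \eqref{Ei}, the expected number of good claims is at least
\[
\frac{h^2\,n\oF(z)\oG(z)}{c\sqrt m}\ge\frac{\sqrt m\,\oG(u)}{c(\log n)^{2+\alpha_c}}\ge n^{\gamma/3}.
\]
So a good claim exists with probability at least $1-\exp(-n^{\gamma/3})$. For such a claim, \eqref{hall} first gives $X_i\le(1+h)Z_i$, and then the definition of $\omega$ gives $\alpha\log(X_i/Z_i)\le h/\sqrt m+\omega$. Hence
\[
\tilde N(z)\ge N^*(X_i)\Big(\frac{X_i}z\Big)^\alpha\Big(\frac{Z_i}{X_i}\Big)^\alpha\ge N^*(z)-\Gamma(z)-\Big(\frac h{\sqrt m}+\omega\Big)N^*(z).
\]
If there is no good claim, we use $|\tilde N(z)-N^*(z)|\le2^\alpha n$. Altogether, uniformly in $z\in[u,w]$,
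\[
\E|\tilde N(z)-N^*(z)|=o(\sqrt m)\,(z/u)^{-\alpha/2}.
\]

Combine this with \eqref{pilot} and $\E N^*(z)\le m_z$. Replacing $\hat N$ by $N^*$ then changes each of $\hat N(u)$, $\hat N(w)$ and $\int_u^w\hat N(z)\dd z/z$ by $o_P(\sqrt m)$. Since $N_X=N^*(u)+\#\{i:Z_i>u\}$, this proves the claim about $\hat N_X$. It also shows that $\hat N(u)-\hat N(w)=m(1+o_P(1))$.

\emph{Step 2: comparison with the Hill estimator.} Let $a_i(z)=\log_+(X_i/z)-\xi1\{X_i>z\}$. Integrating the expansion of $\oF$ gives, as $z\to\infty$,
\[
\frac{\E a_i(z)}{\oF(z)}=\Big(-\frac{D\nu}{\alpha(\alpha+\nu)}+o(1)\Big)z^{-\nu},\qquad
\frac{\E a_i(z)^2}{\oF(z)}\to\xi^2,\qquad\frac{\E a_i(z)^4}{\oF(z)}=O(1).
\]
By Lyapunov's theorem, $m^{-1/2}\sum_ia_i(u)$ has the stated normal limit. We have $N_X(H-\xi)=\sum_ia_i(u)$, while Step 1 gives
\[
\big(\hat N(u)-\hat N(w)\big)(\hat\xi-\xi)=\sum_i1\{L_i\le u\}\big(a_i(u)-a_i(w)\big)+o_P(\sqrt m).
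\]
The two sums differ by
\[
\sum_i\big(1\{L_i>u\}a_i(u)+1\{L_i\le u\}a_i(w)\big).
\]
This has mean $O(m\oG(u)u^{-\nu}+m_ww^{-\nu})=o(\sqrt m)$ and variance $O(m\oG(u)+m_w)=o(m)$. Therefore $\hat\xi-H=o_P(m^{-1/2})$, and the limit law follows.

Finally, if $u\sim\mathrm{const}\cdot n^{1/(\alpha+2\nu)}$, then $\sqrt m\,u^{-\nu}$ converges and $m\oG(u)^2\asymp u^{2(\nu-\alpha_2)}$. So \eqref{cond} holds when $\alpha_2<\nu$.
\end{proof}

\end{document}
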